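# What Exact Reduction Saves in Wasserstein DRO: Sharp Radii and the Effective Dimension of the Ground Norm

Claude

*Autonomous unpublished manuscript*

## Abstract

Huang, Li and Mao (2026) identified the losses for which worst-case risk over a Wasserstein ball in $\mathbb R^n$ reduces exactly to a problem on the line. We ask whether the statistics become one-dimensional too: how small a radius, given $N$ observations, bounds the true risk of all these losses under all monotone risk functionals? The answer is governed by an effective dimension $d$ of the ground norm, which always lies between $(n-1)/2$ and $n-1$. It equals $(n-1)/2$ for every smooth norm. It equals $n-1-q/2$ when the extreme points of the unit ball form a compact $q$-dimensional $C^2$ manifold, which covers polyhedral, group, nuclear and spectral norms. For these norms the optimal type-$p$ radius has order $N^{-1/\max\{d,2p\}}$, up to a logarithm when $d=2p$. When $d>2p$, every bounded density on the unit ball requires this radius. Finally, a construction from point–line incidence geometry shows that the face-counting formula behind these values fails for general norms.

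## 1 Introduction

Data-driven Wasserstein distributionally robust optimization (DRO) solves

$$\min_{f\in\mathcal F}\ \sup_{F'\in\mathbb B_p(\widehat F_N,\varepsilon)}\rho^{F'}(f(\xi)).$$

Here $\mathcal F$ is a family of losses on $\mathbb R^n$, $\rho$ is a risk functional, and $\widehat F_N$ is the empirical distribution of $N$ independent draws from $F$. The radius $\varepsilon$ should be large enough that

$$\rho^{F}(f(\xi))\leqslant\sup_{F'\in\mathbb B_p(\widehat F_N,\varepsilon)}\rho^{F'}(f(\xi))\tag{1}$$

holds for whichever loss is selected.

The standard choice makes the ball contain $F$ (Fournier and Guillin (2015); Mohajerin Esfahani and Kuhn (2018)). It requires a radius of order $N^{-1/n}$ when $n>2p$. For affine losses, Wu et al. (2022) showed that $N^{-1/(2p)}$ suffices, up to a logarithm, for every $\rho$. They reduce the right-hand side of (1) to one dimension and then use max-sliced estimates (Olea et al. (2022); see also Boedihardjo (2024)). Gao (2023) obtains root-$N$ radii for expectations, under transportation inequalities and complexity conditions on the losses.

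Huang, Li and Mao (2026) proved that the reduction itself, which they call *projection equivalence*, reaches far beyond affine losses. Up to scaling, it holds for all monotone risk functionals precisely when

$$\sup_{\|y\|\leqslant\varepsilon}f(x+y)=f(x)+\varepsilon,\qquad x\in\mathbb R^n,\ \varepsilon>0.\tag{2}$$

We call such losses *exact*. Since exact reduction is what removes the curse of dimensionality for affine losses, it is natural to ask how much of the curse it removes in general.

We show that it removes between one dimension and about half of them, depending on the norm. All norms on $\mathbb R^n$ are equivalent, so the rate for covering $F$ is the same for all of them. The rate for (1) is not. For $n>4p+1$, certifying all exact losses at radius $\varepsilon$ takes order $\varepsilon^{-(n-1)/2}$ observations under the $\ell_2$-norm, and the square of that number under the $\ell_1$-norm.

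**Contributions.**

1. **Effective dimension.** For every norm, the exponent of the optimal radius is determined by a packing exponent $d\in[(n-1)/2,\,n-1]$.

2. **Sharp rates.** We compute $d$ for all smooth norms and all norms generated by a compact manifold of atoms. The bounds on the radius match up to constants unless $d=2p$.

3. **Unavoidability.** For these norms, the lower bound $N^{-1/d}$ holds for the expectation alone, at every bounded density. In the minimax sense, it holds for every estimator.

4. **Limits of face counting.** In all these cases $d=(n-1+k)/2$, where $k$ is the largest dimension of a proper face of the dual ball. We construct norms with $k=1$ and $d\geqslant n/2+1/4$.

The closest analytic result is the entropy bound of Bronshtein (1976) for convex sets, which supplies our upper bound for smooth norms. For other norms, exact losses need not be convex, and a different argument is required. Condition (2) is a form of the eikonal equation. Entropy bounds for Hamilton–Jacobi equations are given by Ancona et al. (2016) and Bianchini and Nguyen (2026), but they concern strictly convex Hamiltonians, a fixed time and the $W^{1,1}$ metric.

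## 2 Preliminaries

Fix $n\geqslant2$, $p\in[1,\infty)$ and a norm $\|\cdot\|$ on $\mathbb R^n$. Its unit ball is $B$, the extreme points of $B$ form $\operatorname{ext}B$, and the dual norm $\|\cdot\|_*$ has unit ball $B_*$. The Euclidean norm is $|\cdot|$. We write $F(f)=\int f\,\mathrm dF$, and $f_\#F$ for the law of $f(\xi)$ under $F$. The type-$p$ Wasserstein distance for $\|\cdot\|$ is $\mathrm W_p$, with closed balls $\mathbb B_p$. Data distributions belong to $\mathcal M(B)$, the set of distributions on $B$.

Positive constants $c,C$, and those implicit in $\asymp$, may depend on $n$, $p$, the norm and the constants in a hypothesis. They do not depend on the sample size $N\geqslant2$ or the scale $\delta\in(0,1]$.

Let $\mathcal E$ be the set of functions satisfying (2). They are 1-Lipschitz. Let $\mathcal R_{\rm mon}$ be the set of monotone law-invariant functionals $\rho:L^p\to\mathbb R$. Theorem 2 of Huang, Li and Mao (2026) gives

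$$\sup_{F'\in\mathbb B_p(F_0,\varepsilon)}\rho^{F'}(f(\xi))=\sup_{G\in\mathbb B_p(f_\#F_0,\varepsilon)}\rho^G(X),\qquad f\in\mathcal E,\ \rho\in\mathcal R_{\rm mon}.\tag{3}$$

The *certifying radius* $\varepsilon_p^*(F,\widehat F_N)$ is the infimum of all $\varepsilon>0$ for which (1) holds for every $f\in\mathcal E$ and $\rho\in\mathcal R_{\rm mon}$. Our main object is

$$r_p(N)=\sup_{F\in\mathcal M(B)}\mathbb E\big[\varepsilon_p^*(F,\widehat F_N)\big].$$

**Lemma 1.** *Let $\phi_f$ and $\widehat\phi_f$ be the quantile functions of $f_\#F$ and $f_\#\widehat F_N$. Then $\varepsilon_p^*(F,\widehat F_N)=\sup_{f\in\mathcal E}\|(\phi_f-\widehat\phi_f)_+\|_{L^p(0,1)}$. In particular,*

$$\sup_{f\in\mathcal E}\big(F(f)-\widehat F_N(f)\big)\leqslant\varepsilon_p^*(F,\widehat F_N)\leqslant\sup_{f\in\mathcal E}\mathrm W_p(f_\#F,f_\#\widehat F_N).\tag{4}$$

Let $\mathcal E_0=\{f\in\mathcal E:f(0)=0\}$. The *entropy* $H(\delta)$ is the logarithm of the least number of sets of diameter at most $\delta$, in the uniform norm on $B$, that cover $\mathcal E_0$.

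A finite set $X$ is *$\delta$-exposed* if for each $x\in X$ there is a unit vector $v$ with

$$\|x+tv-x'\|\geqslant t+\delta\qquad\text{for all }t\geqslant0\text{ and }x'\in X\setminus\{x\}.\tag{5}$$

Thus $x$ is the nearest point of $X$, by a margin $\delta$, along an entire ray. In the Euclidean norm, (5) says that $x$ is at distance at least $\delta$ from the convex hull of the other points. Let $M(\delta)$ be the largest size of a $\delta$-exposed subset of $B$. The *effective dimension* of the norm is

$$d=\limsup_{\delta\downarrow0}\frac{\log M(\delta)}{\log(1/\delta)}.$$

## 3 The Certifying Radius for General Norms

We first express the radius through $d$, and then bound $d$ from both sides.

### 3.1 From Effective Dimension to Radius

The first result turns an entropy bound into a guarantee. It adapts the nested-partition method (Dudley (1969); Weed and Bach (2019)) by letting the partitions depend on the loss. For $p=1$, related uniform estimates appear in Bartl and Mendelson (2023).

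**Proposition 1.** *Suppose $H(\delta)\leqslant C\delta^{-a}$ for some $a>0$. Put $\tau_N=N^{-1/\max\{a,2p\}}$, multiplied by $(\log N)^{1/p}$ if $a=2p$. For every $F\in\mathcal M(B)$, the right-hand side of (4) has expectation at most $C\tau_N$. With probability at least $1-\eta$, it is at most*

$$C\tau_N+C\big(\log(1/\eta)/N\big)^{1/(2p)}.$$

**Theorem 1.** *For every norm, $r_p(N)\geqslant cN^{-1/(2p)}$ and*

$$\limsup_{N\to\infty}\frac{\log r_p(N)}{\log N}=-\frac1{\max\{d,2p\}}.$$

### 3.2 Geometric Bounds

Let $\kappa$ be the largest integer $j$ with the following property: the points $z$ at the center of some $j$-dimensional disc on which $\|\cdot\|_*$ is constant form a set of positive volume. Thus $0\leqslant\kappa\leqslant n-1$, and $\kappa$ measures how flat the dual sphere is.

**Theorem 2.** *Put $d_0=(n-1+\kappa)/2$. Then $M(\delta)\geqslant c\delta^{-d_0}$. Moreover, for every $F\in\mathcal M(B)$ with a bounded density, there is $c_F>0$ such that*

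$$\mathbb E\Big[\sup_{f\in\mathcal E}\big(F(f)-\widehat F_N(f)\big)\Big]\geqslant c_FN^{-1/d_0}.\tag{6}$$

By (3), the worst-case expectation of an exact loss is $\widehat F_N(f)+\varepsilon$ at every order $p$. The supremum in (6) is therefore the radius needed to certify expectations alone.

The upper bound uses the regions of Macbeath (1952),

$$Q_v(\delta)=\{u:\|v+u\|\leqslant1+\delta,\ \|v-u\|\leqslant1+\delta\}.$$

**Theorem 3.** *Let $a>0$. If $\operatorname{vol}Q_v(\delta)\geqslant c\delta^{a+1}$ for all $v\in\operatorname{ext}B$ and all $\delta$, then $H(\delta)\leqslant C\delta^{-a}$ and $M(\delta)\leqslant C\delta^{-a}$.*

Since $Q_v(\delta)\supseteq\delta B$, the hypothesis always holds with $a=n-1$.

**Corollary 1.** *Every norm satisfies $(n-1+\kappa)/2\leqslant d\leqslant n-1$.*

## 4 Sharp Rates for Smooth and Atomic Norms

A norm is *smooth* if it is differentiable away from the origin. Many nonsmooth norms used in learning are *atomic norms* (Chandrasekaran et al. (2012)) whose atoms form a manifold. The lower bound is attained in both cases.

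**Theorem 4.** *The effective dimension takes the following values.*

*(i) If the norm is smooth, then $d=(n-1)/2$.*

*(ii) If $\operatorname{ext}B$ is a finite disjoint union of compact $C^2$ submanifolds without boundary, of smallest dimension $q\geqslant0$, then $d=n-1-q/2$.*

*(iii) If $B_*$ has a face of dimension $n-1$, then $d=n-1$.*

*In each case, $\kappa$ is the largest dimension of a proper face of $B_*$, $d=(n-1+\kappa)/2$, and $M(\delta)\asymp H(\delta)\asymp\delta^{-d}$ as $\delta\downarrow0$. Moreover,*

$$r_p(N)\asymp N^{-1/\max\{d,2p\}}\qquad\text{if }d\neq2p.$$

*If $d=2p$, the same bounds hold with an extra factor $(\log N)^{1/p}$ in the upper one. If $d>2p$, then $\mathbb E[\varepsilon_p^*(F,\widehat F_N)]$ has order $N^{-1/d}$ for every $F\in\mathcal M(B)$ with a bounded density.*

**Example 1.** Theorem 4 gives the following values.

| Ground norm | Case | $d$ |
|---|---|---|
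| $\ell_a$ with $1<a<\infty$; Mahalanobis | (i) | $(n-1)/2$ |
| $\ell_1$, $\ell_\infty$, any polyhedral norm | $q=0$ | $n-1$ |
| Sum of the $\ell_1$- and $\ell_2$-norms | (iii) | $n-1$ |
| Sum of the Euclidean norms of blocks of size $b$ | $q=b-1$ | $n-(b+1)/2$ |
| Maximum of the Euclidean norms of $m$ blocks | $q=n-m$ | $(n+m)/2-1$ |
| Nuclear norm on $m\times m$ matrices | $q=2m-2$ | $m^2-m$ |
| Spectral norm on $m\times m$ matrices | $q=m(m-1)/2$ | $(3m^2+m)/4-1$ |

For instance, at $p=1$ the root-$N$ rate holds for $n\leqslant4$ and fails for $n\geqslant6$ under $\ell_2$. Under $\ell_1$ it already fails for $n\geqslant4$.

**Remark 1.** The proof of (i) shows that exact losses are convex under a smooth norm, a fact familiar for the Euclidean eikonal equation. Example 1(iv) of Huang, Li and Mao (2026) proposes the nonconvex function $(2|x_2|-|x_1|)/\sqrt5$ under the Euclidean norm. That function violates (2) at the origin, where the supremum is $2\varepsilon/\sqrt5$. This does not affect (3).

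Replacing the empirical center, or abandoning DRO, cannot improve the rate $N^{-1/d}$.

**Proposition 2.** *Let $U$ be any rule that assigns an estimate $U(f)$ to each $f\in\mathcal E$ from $N$ observations. If $M(\delta)\geqslant4N$, then*

$$\sup_{F\in\mathcal M(B)}\mathbb E\Big[\sup_{f\in\mathcal E}|U(f)-F(f)|\Big]\geqslant\delta/8.$$

*Hence, for the norms of Theorem 4 with $d>2$, the minimax error has order $N^{-1/d}$.*

## 5 Beyond Face Counting

Let $k$ be the largest dimension of a proper face of $B_*$. Theorem 4 suggests that $d\leqslant(n-1+k)/2$ for every norm. For example, the norm $\max\{|(x_1,\dots,x_{n-1})|,|x_n|\}$ has $k=1$ and $d=n/2$. The suggestion is false.

**Theorem 5.** *For every $n\geqslant4$ there is a norm on $\mathbb R^n$ with $k=1$ and $d\geqslant n/2+1/4$.*

A segment in the dual sphere produces an exact loss with a ridge. Such a loss exposes a point when the ridge passes through it and avoids the neighboring points. This leads to the minimal distance problem, which Cohen et al. (2025) introduced in their work on Heilbronn's triangle problem. We use its solution by Pohoata (2026).

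## 6 Conclusion

Exact reduction makes worst-case evaluation one-dimensional, but the statistical dimension that remains is between $(n-1)/2$ and $n-1$. For the usual ground norms we have found it explicitly, with matching bounds on the radius. We have not determined the logarithmic factor at $d=2p$, or the dependence of the constants on $n$. For a general norm, $d$ is characterized as a packing exponent but has no closed form here, and Theorem 5 rules out the most natural candidate.

## A Appendix: Proofs

### A.1 Proofs for Sections 2 and 3

**Proof of Lemma 1.** On the line, $\mathrm W_p$ is the $L^p$ distance between quantile functions. Fix $f\in\mathcal E$ and put $\Delta=\|(\phi_f-\widehat\phi_f)_+\|_{L^p}$.

If $\varepsilon\geqslant\Delta$, the law with quantile function $\max\{\phi_f,\widehat\phi_f\}$ lies in $\mathbb B_p(f_\#\widehat F_N,\varepsilon)$. Monotonicity and (3) then give (1).

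If $\varepsilon<\Delta$, consider the monotone functional $\rho^G=-\|(\phi_f-G^{-1})_+\|_{L^p}$. It vanishes at $f_\#F$ and is at most $\varepsilon-\Delta<0$ on that ball, so (1) fails. □

We next collect some facts about exact losses. For compact $S$, write $h_S(x)=\min_{\beta\in S}\beta^\top x$. For a unit vector $v$, write $S_v=\{\beta\in B_*:\beta^\top v=1\}$ and $h_v=h_{S_v}$. Since $S_v$ is the subdifferential of the norm at $v$,

$$t-\|tv-x\|\ \uparrow\ h_v(x)\qquad\text{as }t\to\infty.\tag{A1}$$

Up to sign, these are Busemann functions; see Walsh (2007). Call a unit vector $v$ an *ascent direction* of $f$ at $x$ if $f(x+tv)=f(x)+t$ for all $t\geqslant0$.

**Lemma A1.**

*(i) The class $\mathcal E$ is closed under translations, addition of constants and finite-valued pointwise suprema. Every nonempty compact convex $S\subseteq\partial B_*$ lies in $S_v$ for some $v\in\operatorname{ext}B$, and $h_S\in\mathcal E$.*

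*(ii) Every $f\in\mathcal E$ has, at every $x$, an ascent direction in $\operatorname{ext}B$. Any ascent direction $v$ at $x$ satisfies $f(y)\geqslant f(x)+h_v(y-x)$ for all $y$.*

*(iii) For $g\in\mathcal E$, $b\in\mathbb R$ and $R,t>0$, we have $\operatorname{vol}\{y\in RB:|g(y)-b|\leqslant t\}\leqslant CR^{n-1}t$.*

*Proof.* (i) The closure properties follow from (2). Separating $S$ from the interior of $B_*$ gives $v\in B$ with $\beta^\top v=1$ on $S$. Such vectors form a face of $B$, so one of them is extreme. The function $h_S$ is 1-Lipschitz and $h_S(x+tv)=h_S(x)+t$, which gives (2).

(ii) Existence of an ascent direction is Lemma A2 of Huang, Li and Mao (2026), whose argument we recall. For each $T$ there is a unit vector $v_T$ with $f(x+Tv_T)=f(x)+T$. The Lipschitz bound forces $f(x+tv_T)=f(x)+t$ on $[0,T]$, so any limit point $v$ as $T\to\infty$ is an ascent direction.

Write $v=\lambda w+(1-\lambda)w'$ with $w\in\operatorname{ext}B$, $w'\in B$ and $\lambda\in(0,1]$. Then $f(x+t\lambda w)\geqslant f(x+tv)-t(1-\lambda)=f(x)+t\lambda$, so $w$ is also an ascent direction. For the last claim, apply (A1) to $f(y)\geqslant f(x)+t-\|x+tv-y\|$.

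(iii) Take a finite $1/2$-net of the unit sphere. For $w$ in the net, let $Y_w$ be the closed set of $y$ with $g(y+sw)\geqslant g(y)+s/2$ for all $s\geqslant0$. By (ii), these sets cover $\mathbb R^n$. On a line parallel to $w$, the points of $Y_w$ with $|g-b|\leqslant t$ form a set of diameter at most $4t$. Fubini's theorem gives the bound. □

**Lemma A2.**

*(i) If $X$ is $\delta$-exposed and $J\subseteq X$, some $f_J\in\mathcal E$ equals $\delta\mathbb 1_J$ on $X$.*

*(ii) Suppose $x_i\in RB$, $s_i\in[-R,R]$ and $f_i\in\mathcal E$, for $1\leqslant i\leqslant m$, satisfy $f_i(x_i)\geqslant s_i$ and $f_i(x_j)\leqslant s_j-\delta$ for $j\neq i$. Then $m\leqslant M(\delta/(3R))$.*

*(iii) We have $(M(\delta)-1)\log2\leqslant H(\delta/3)$ and $H(\delta)\leqslant CM(c\delta)\log^2(2/\delta)$.*

*Proof.* (i) By (A1), the vector $v_x$ in (5) satisfies $h_{v_x}(x'-x)\leqslant-\delta$. Take $f_J=\max_{x\in X}\{h_{v_x}(\cdot-x)+\delta\mathbb 1_J(x)\}$.

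(ii) Let $v_i$ be an ascent direction of $f_i$ at $x_i$, and put $y_i=x_i+(R-s_i)v_i\in3RB$. Then $f_i(y_i+tv_i)\geqslant R+t$, while $f_i(y_j)\leqslant R-\delta$ for $j\neq i$. Hence $\|y_i+tv_i-y_j\|\geqslant t+\delta$. Rescale by $1/(3R)$.

(iii) Take a largest $\delta$-exposed $X\subseteq B$ and fix $x_1\in X$. The functions $f_J-f_J(0)$ with $x_1\notin J$ are pairwise at least $\delta/2$ apart on $B$. This proves the first inequality.

For the second, recall that points $x_i$ are *$\gamma$-shattered* by a class if there are levels $s_i$ such that every pattern of inequalities $f(x_i)\geqslant s_i+\gamma$ or $f(x_i)\leqslant s_i-\gamma$ is realized. Alon et al. (1997) prove that a class of $[-1,1]$-valued functions on $L$ points has uniform entropy at scale $\delta$ at most $C(1+V)\log^2(2L/\delta)$, where $V$ is the largest size of a $c\delta$-shattered set. By (ii), a subset of $B$ that is $\gamma$-shattered by $\mathcal E_0$ has at most $M(\gamma/3)$ points. Apply their bound at scale $\delta/2$ on a $\delta/4$-net of $B$ with $L\leqslant C\delta^{-n}$ points. □

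**Proof of Proposition 1.** It suffices to consider $f\in\mathcal E_0$. Put $\delta_j=4^{-j}$ and $f_0=0$. For $j\geqslant1$, rounding the representatives of a cover gives a family of at most $\exp H(\delta_j/2)$ functions with values in $\delta_j\mathbb Z$. Each $f$ is within $\delta_j$ on $B$ of some member $f_j$.

Let $\mathcal P_j(f)$ be the partition of $B$ generated by $f_0,\dots,f_j$. Since $|f_j-f_{j-1}|\leqslant5\delta_j$, it has at most $11^j$ cells. Let $\mathcal U_j$ consist of all unions of cells of $\mathcal P_j(f)$, for all $f$. Then $\log\#\mathcal U_j\leqslant C(4^{aj}+11^j)$. By Hoeffding's inequality, the variable $Z_j=\max_{U\in\mathcal U_j}|F(U)-\widehat F_N(U)|$ satisfies

$$\mathbb E[Z_j]\leqslant C\sqrt{(4^{aj}+11^j)/N}.$$

Fix $f$ and $J$. Couple $F$ and $\widehat F_N$ by matching as much mass as possible within cells of $\mathcal P_J(f)$, then as much of the remainder as possible within cells of $\mathcal P_{J-1}(f)$, and so on. The mass matched within a cell $A$ of any of these partitions is $\min\{F(A),\widehat F_N(A)\}$. The coupled points therefore lie in different cells of $\mathcal P_j(f)$ with probability at most $Z_j$. On each such cell $f$ oscillates by at most $2\delta_j$, so

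$$\mathrm W_p^p(f_\#F,f_\#\widehat F_N)\leqslant Z:=(2\delta_J)^p+\sum_{j=1}^J(2\delta_{j-1})^pZ_j.$$

The variable $Z$ does not depend on $f$. Take $J=\lceil a^{-1}\log_4N\rceil$. Since $\sqrt{11}<4^p$,

$$\mathbb E[Z]\leqslant CN^{-p/a}+CN^{-1/2}\Big(1+\sum_{j=1}^J4^{j(a/2-p)}\Big)\leqslant C\tau_N^p.$$

Changing one observation changes $Z$ by at most $C/N$. Jensen's and McDiarmid's inequalities give the two claims. □

**Proof of Theorem 1.** Let $F$ be uniform on $\{v,-v\}$ with $\|v\|=1$, and let $f(x)=\beta^\top x$ with $\beta\in S_v$. Lemma 1 gives $\varepsilon_p^*\geqslant2(1/2-\widehat F_N(\{v\}))_+^{1/p}$. By the central limit theorem, $r_p(N)\geqslant cN^{-1/(2p)}$.

Next let $F$ be uniform on a $\delta$-exposed subset of $B$ with at least $2N$ points, and let $J$ be its unobserved part. Then $F(f_J)-\widehat F_N(f_J)\geqslant\delta/2$. For $0<a<d$, there are arbitrarily small $\delta$ with $M(\delta)\geqslant\delta^{-a}$. Taking $N=\lfloor M(\delta)/2\rfloor$ gives $r_p(N)\geqslant cN^{-1/a}$ for infinitely many $N$.

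For $a>d$, Lemma A2(iii) gives $H(\delta)\leqslant C_a\delta^{-a}$, and Proposition 1 applies. Let $a\to d$ in both bounds. □

**Proof of Theorem 2.** We construct an exact loss that can be raised independently in many thin regions, and raise it wherever there are no data.

*Step 1: a family of rays.* By Alexandrov's theorem, at almost every $z\neq0$ the dual norm has a gradient $v=v(z)$, and for some $L<\infty$,

$$0\leqslant\|z+u\|_*-(z+u)^\top v\leqslant L|u|^2,\qquad u\in\mathbb R^n.\tag{A2}$$

Here $\|v\|=1$ and $z^\top v=\|z\|_*$. For large $u$, the bound follows from Lipschitz continuity.

By homogeneity and the definition of $\kappa$, we can fix $L$ and a compact subset $Z$ of the Euclidean unit sphere, of positive surface measure, with two properties. Every $z\in Z$ satisfies (A2). Every $z\in Z$ also has a $\kappa$-dimensional subspace $E_z$ with $\|z+u\|_*=\|z\|_*$ for $u\in E_z$, $|u|\leqslant1/L$. Applying (A2) to $\pm u$ shows that $v\perp E_z$, so

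$$(z+u)/\|z\|_*\in S_v\qquad\text{for }u\in E_z,\ |u|\leqslant1/L.\tag{A3}$$

Define $g(y)=\max_{\|\beta\|_*=1}(\beta^\top y-|\beta|)$, which belongs to $\mathcal E$. For $z\in Z$ and $s\geqslant0$ we have $g(z+sv)=s$, the maximum being attained at $z/\|z\|_*$. By Lemma A1(ii), the exact loss $f_z=h_v(\cdot-z)$ satisfies $f_z\leqslant g$, with equality on this ray.

Let $Y=\{z+sv(z):z\in Z,\ s\in[0,1]\}$. It is compact, because the gradient of a convex function is continuous on the set where it exists. For $x=z+sv$ and $x'=z'+s'v'$ in $Y$, we have $|s-s'|=|g(x)-g(x')|\leqslant\|x-x'\|$. Since $(z-z')^\top(v-v')\geqslant0$, also

$$|z-z'|\leqslant|z-z'+s(v-v')|\leqslant C|x-x'|.$$

Thus $z=z(x)$ is determined by $x$, and $x\mapsto(1+s)z$ is Lipschitz on $Y$. Its image has positive volume, so $Y$ does too.

*Step 2: thin regions.* Fix $R\geqslant1$ with $Y\subseteq RB$. Constants may now depend on $R$. Put

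$$A_z=\{y\in RB:f_z(y)>g(y)-\delta\}.$$

We claim that $\operatorname{vol}A_z\leqslant C\delta^{d_0}$.

Let $y\in A_z$ and $w=y-z-g(y)v$. The definition of $g$ gives $(z+u)^\top y\leqslant|z+u|+g(y)\|z+u\|_*$ for all $u$. Also $|z+u|\leqslant(z+u)^\top z+|u|^2/2$. With (A2), these yield

$$(z+u)^\top w\leqslant C_1|u|^2,\qquad C_1=\tfrac12+L\max_{RB}|g|.$$

Taking $u=w/(2C_1)$ gives $z^\top w\leqslant-|w|^2/(4C_1)$.

On the other hand, $h_v(w)=f_z(y)-g(y)>-\delta$. By (A3), $(z+u)^\top w\geqslant-C\delta$ for $u\in E_z$ with $|u|\leqslant1/L$. The case $u=0$ gives $|w|\leqslant C\sqrt\delta$. Since $z^\top w\leqslant0$, the projection of $w$ on $E_z$ has length at most $C\delta$.

So $y-z$ has size $O(1)$ along $v$, size $O(\delta)$ in $E_z$, and size $O(\sqrt\delta)$ in the remaining $n-1-\kappa$ orthogonal directions. This proves the claim.

*Step 3: packing.* Draw $m=\lfloor c\delta^{-d_0}\rfloor$ independent uniform points $x_i$ from $Y$. If $c$ is small, then for each $i$, with probability at least $1/2$, the set $A_{z(x_i)}$ contains no other $x_j$. In some outcome this holds for at least $m/2$ indices. Apply Lemma A2(ii) to them, with $f_i=f_{z(x_i)}$ and $s_i=g(x_i)$. It gives $M(\delta/(3R))\geqslant m/2$.

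*Step 4: bounded densities.* The left-hand side of (6) is unchanged when $F$ is translated. Since $\int F(Y+b)\,\mathrm db=\operatorname{vol}Y>0$, we may assume $F(Y)>0$. Enlarge $R$ so that $RB$ contains the support of $F$.

Take $\delta$ to be a small multiple of $N^{-1/d_0}$, so that $F(A_z)\leqslant1/(2N)$ for all $z\in Z$. Call $z$ *free* if $A_z$ contains no observation. Each $z$ is free with probability at least $1/2$. Define the exact loss

$$f=\max\Big\{g,\ \sup_{z\text{ free}}(f_z+\delta)\Big\}.$$

It equals $g$ at every observation, and equals $g+\delta$ on $Y'=\{x\in Y:z(x)\text{ is free}\}$. Hence

$$F(f)-\widehat F_N(f)\geqslant F(g)-\widehat F_N(g)+\delta F(Y').$$

The right-hand side has expectation at least $\delta F(Y)/2$, which proves (6). □

**Proof of Theorem 3.** We encode a loss by its values at points further along its ascent rays. Moving outward in this way is reminiscent of the approximation of convex bodies in Dudley (1974). Choosing the points at random avoids a logarithmic loss.

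Define $H(R,\delta)$ like $H(\delta)$, with $RB$ in place of $B$. We will show that, for $R\geqslant1$,

$$H(R,\delta/2)\leqslant H(R+4,\delta)+CR^n\delta^{-a}.\tag{A4}$$

Let $\mathcal C\subseteq\mathcal E_0$ have diameter at most $\delta$ on $(R+4)B$. Fix $g\in\mathcal C$, put $\theta=\delta/16$, and let

$$\Sigma=\{y\in(R+4)B:\operatorname{dist}(g(y),\mathbb Z)\leqslant2\delta\}.$$

Lemma A1(iii) gives $\operatorname{vol}\Sigma\leqslant CR^n\delta$. By hypothesis, each set $\frac12Q_v(\theta)$ with $v\in\operatorname{ext}B$ has volume at least $\omega=c\delta^{a+1}$. Put $\Lambda=\operatorname{vol}(\Sigma)/\omega\leqslant CR^n\delta^{-a}$.

*Step 1: few regions determine a loss.* Fix $f\in\mathcal C$. For $x\in RB$, choose an extreme ascent direction $v_x$, and $s_x\in[1,2)$ with $f(x)+s_x\in\mathbb Z$. Define

$$U_x=x+s_xv_x+\tfrac12Q_{v_x}(\theta),\qquad U_x'=U_x+v_x.$$

Comparison with the points $x+(s\pm1)v_x$ shows that

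$$|f(x+sv_x+u)-f(x)-s|\leqslant\theta\qquad\text{for }s\geqslant1,\ u\in Q_{v_x}(\theta).\tag{A5}$$

Since $Q_v(\theta)\subseteq(1+\theta)B$, both $U_x$ and $U_x'$ lie in $\Sigma$. Choose a maximal disjoint family $U_{x_1},\dots,U_{x_m}$. Then $m\leqslant\Lambda$.

Given $x\in RB$, there are $i$ and $y\in U_x\cap U_{x_i}$. By (A5), the integers $f(x)+s_x$ and $f(x_i)+s_{x_i}$ are both within $\theta$ of $f(y)$, so they are equal. Every $w\in U'_{x_i}$ therefore satisfies $f(w)\geqslant f(x)+s_x+1-\theta$.

Moreover, $\|y-x\|\leqslant s_x+\theta$. Since $Q_{v_{x_i}}(\theta)$ is convex and symmetric, $w-y\in v_{x_i}+Q_{v_{x_i}}(\theta)$, so $\|w-y\|\leqslant1+\theta$. Thus

$$f(x)\leqslant f(w)-\|w-x\|+3\theta\qquad\text{for all }w\in U'_{x_i}.\tag{A6}$$

Call a finite set $T\subseteq\Sigma$ a *witness* for $f$ if it meets every $U'_{x_i}$. Suppose $T$ is a witness for both $f$ and $f'$ in $\mathcal C$, and $|f-f'|\leqslant\theta$ on $T$. Then (A6) and the Lipschitz bound give $|f-f'|\leqslant4\theta=\delta/4$ on $RB$.

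*Step 2: counting.* Let $\mathcal D\subseteq\mathcal C$ be finite, with pairwise distances exceeding $\delta/4$ on $RB$. On $\Sigma$, the values of $f-g$ lie in $[-\delta,\delta]$, a union of 32 intervals of length $\theta$. So any $T$ is a witness for at most $32^{\#T}$ members of $\mathcal D$.

Let $T$ be a Poisson process on $\Sigma$ with intensity $1/\omega$. For fixed $f$, it meets each $U'_{x_i}$ with probability at least $1/2$. These $m$ events are increasing functions of independent indicators, namely those recording which cells of the partition generated by the $U'_{x_i}$ contain a point. Increasing events under a product measure are positively correlated (Harris (1960)). Hence $T$ is a witness for $f$ with probability at least $2^{-\Lambda}$, and

$$\#\mathcal D\cdot2^{-\Lambda}\leqslant\mathbb E\big[32^{\#T}\big]=\exp(31\Lambda).$$

A maximal $\mathcal D$ thus gives a cover of $\mathcal C$ by at most $\exp(32\Lambda)$ sets of diameter at most $\delta/2$ on $RB$. This proves (A4).

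*Step 3: iteration.* Let $J$ be the largest integer with $2^J\delta\leqslant1$. Rounding values on a $1/8$-net shows that $H(R,1/2)\leqslant CR^{n+1}$. Iterating (A4),

$$H(\delta)\leqslant C(1+4J)^{n+1}+C\sum_{j=0}^{J-1}(1+4j)^n(2^j\delta)^{-a}\leqslant C\delta^{-a}.$$

The bound on $M$ follows from Lemma A2(iii). □

### A.2 Proofs for Section 4

**Proof of Theorem 4.** It suffices to identify $\kappa$ and the largest face dimension, and to prove $H(\delta)\leqslant C\delta^{-(n-1+\kappa)/2}$. The remaining statements then follow from Theorems 1 and 2, Proposition 1, (4) and Lemma A2(iii).

(i) Each $S_v$ is a single point. By Lemma A1(i), all proper faces of $B_*$ are points, and $\kappa=0$. By Lemma A1(ii), every $f\in\mathcal E$ has a supporting affine minorant at every point, so it is convex.

For $f\in\mathcal E_0$, let $\sigma_f$ be the support function of the convex body $K_f=\{y\in3B:f(y)\leqslant1\}$. By (2), for $x\in B$,

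$$1-f(x)=\max\{t\geqslant0:x+tB\subseteq K_f\}=\min_{\|\beta\|_*=1}\big(\sigma_f(\beta)-\beta^\top x\big).$$

Thus $\sup_B|f-f'|$ is at most a constant times the Hausdorff distance between $K_f$ and $K_{f'}$. The convex bodies in a fixed ball of $\mathbb R^n$ have Hausdorff entropy at most $C\delta^{-(n-1)/2}$ (Bronshtein (1976)). The same bound follows for $H(\delta)$.

(ii) Let $T_v$ be the tangent space at $v\in\operatorname{ext}B$. Compactness and $C^2$ regularity give a constant $C_2$ such that, in Euclidean distance,

$$\operatorname{dist}(v+u,\operatorname{ext}B)\leqslant C_2|u|^2,\qquad\operatorname{dist}(w-v,T_v)\leqslant C_2|w-v|^2\tag{A7}$$

for all $v,w\in\operatorname{ext}B$ and $u\in T_v$.

By the first inequality, $Q_v(\delta)$ contains every $u+u'$ with $u\in T_v$, $|u|\leqslant c\sqrt\delta$ and $|u'|\leqslant c\delta$. Its volume is therefore at least $c\delta^{n-q/2}$. Theorem 3 gives $H(\delta)\leqslant C\delta^{-(n-1-q/2)}$.

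Every $\beta\in S_v$ is orthogonal to $T_v$ and satisfies $\beta^\top v=1$. By Lemma A1(i), proper faces of $B_*$ have dimension at most $n-1-q$. It remains to show that $\kappa\geqslant n-1-q$.

Let $\mathcal A$ be one of the manifolds of dimension $q$. The convex hull of the other manifolds, if there are any, is compact and misses $\mathcal A$. By separation, there is a nonempty open set of $z$ for which the maximum of $z^\top w$ over $B$ is attained on $\mathcal A$. Almost every such $z$ satisfies (A2), with $v\in\mathcal A$.

For $w\in B$, (A2) gives $(z+u)^\top(w-v)\leqslant L|u|^2$. Taking $u=(w-v)/(2L)$ yields

$$z^\top(w-v)\leqslant-|w-v|^2/(4L).$$

Now let $u\perp T_v$ with $|u|\leqslant1/(4LC_2)$. The second inequality in (A7) shows that $(z+u)^\top(w-v)\leqslant0$ for all $w\in\operatorname{ext}B$. Hence $\|z+u\|_*=(z+u)^\top v$. This equals $\|z\|_*$ if also $u\perp v$, so the dual norm is constant on a disc of dimension $n-1-q$ centered at $z$.

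(iii) The cone over the relative interior of the face has positive volume, so $\kappa=n-1$. Apply Theorem 3 with $a=n-1$. □

**Proof of Proposition 2.** Let $X\subseteq B$ be $\delta$-exposed with $4N$ points. Choose $J\subseteq X$ uniformly among subsets of size $2N$, and sample from the uniform distribution $F_J$ on $J$. Given a sample with $l\leqslant N$ distinct points, $J$ is uniform among the subsets of that size containing them. Let $J'$ be a conditionally independent copy. Then

$$\mathbb E\big[F_J(f_J)-F_{J'}(f_J)\mid\text{sample}\big]=\frac{\delta}{2N}\cdot\frac{(2N-l)\,2N}{4N-l}\geqslant\frac\delta4.$$

The difference inside the expectation is at most the sum of the uniform errors of $U$ for $F_J$ and for $F_{J'}$. These errors have the same expectation, which is therefore at least $\delta/8$.

For the last claim, take $\delta=cN^{-1/d}$. The matching upper bound is attained by $U(f)=\widehat F_N(f)$, by Proposition 1 with $p=1$. □

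### A.3 Proofs for Section 5

**Proof of Theorem 5.** Theorem 1.1 of Pohoata (2026) states the following. For every $\eta>0$ and all large $m$, there are $m$ points of $[0,1]^2$, each on an assigned line, such that every point is at distance at least $m^{-2/3-\eta}$ from all the other lines. So, as $\sigma\downarrow0$, there are $\sigma^{-3/2+o(1)}$ points $a_i\in[0,1]^2$ and Euclidean unit vectors $\nu_i\in\mathbb R^2$ with

$$|\nu_i^\top(a_j-a_i)|\geqslant\sigma\qquad\text{for }j\neq i.$$

*Step 1: points and ridges.* Identify $\mathbb R^2$ with the first two coordinates of $\mathbb R^{n-1}$. For $b\in[0,1]^{n-1}\cap4\sigma\mathbb Z^{n-1}$, define

$$x_{b,i}=\big(b+\sigma a_i,\ -|b|^2/2-\sigma b^\top a_i\big)\in\mathbb R^n.$$

Direct calculation gives

$$(b,1)^\top(x_{b',j}-x_{b,i})=-|b-b'|^2/2+\sigma(b-b')^\top a_j.$$

This is at most $-\sigma^2$ if $b'\neq b$. If $b'=b$ and $j\neq i$, it vanishes, while $|(\nu_i,0)^\top(x_{b,j}-x_{b,i})|\geqslant\sigma^2$. Indexing the $\sigma^{-n-1/2+o(1)}$ pairs $(b,i)$ by $l$, we obtain

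$$\min_\pm\,(b_l\pm\nu_l,1)^\top(x_{l'}-x_l)<-\sigma^2/2\qquad\text{for }l'\neq l.\tag{A8}$$

Keep the points $x_l$ fixed and perturb the vectors $b_l$ slightly, preserving (A8) and $|b_l|\leqslant n$. Since $n\geqslant4$, we can make the vectors $t_l$ of their last $n-3$ coordinates distinct.

*Step 2: placing the segments in a cap.* Let $D$ be the Euclidean unit ball. For $\theta\in(3/4,1)$, consider the cap $\Gamma=\{\beta\in D:\beta_n\geqslant2\theta-1\}$. For $\lambda\in(0,1/2)$, put

$$\mu_l=|(\lambda t_l,1)|,\qquad u_l=(0,0,\lambda t_l,1)/\mu_l.$$

Let $I_l$ be the segment with endpoints $\theta(\lambda(b_l\pm\nu_l),1)/\mu_l$. For $\beta\in I_{l'}$ we have $u_l^\top\beta=\theta u_l^\top u_{l'}$. This equals $\theta$ if $l'=l$ and is smaller otherwise.

Choose $\lambda$, depending only on $\theta$ and $n$, so small that $I_l\subseteq D$, $\mu_l\leqslant2$ and $|u_l-(0,\dots,0,1)|\leqslant(1-\theta)/2$ for all $l$. Then $u_l^\top\beta\leqslant\theta-(1-\theta)/2$ on $D\setminus\Gamma$, so $I_l\subseteq\Gamma$. For small $\gamma>0$, each convex set

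$$K_l=\{\beta:u_l^\top\beta+\gamma\operatorname{dist}(\beta,I_l)^2\leqslant\theta\}$$

contains $D\setminus\Gamma$ and all the segments $I_{l'}$. Here the distance is Euclidean. The boundary of $K_l$ contains $I_l$. It contains no two-dimensional convex set, because the defining function is strictly convex in every direction not parallel to $I_l$.

Let $\tilde x_l$ be $x_l$ with its last coordinate multiplied by $\lambda$. These points lie in a ball whose radius depends only on $n$, and (A8) gives

$$h_{I_l}(\tilde x_{l'}-\tilde x_l)\leqslant-\lambda\sigma^2/8\qquad\text{for }l'\neq l.\tag{A9}$$

*Step 3: the norm.* Choose $\theta_s\uparrow1$ and rotations $O_s$ such that the caps $\pm O_s\Gamma_s$, $s\geqslant1$, are pairwise disjoint. Carry out Steps 1 and 2 for each $s$, first choosing $\lambda_s$ and then $\sigma_s\leqslant\lambda_s^s$. Let $B_*$ be the intersection of $D$ with all the sets $\pm O_sK_{s,l}$. It is a symmetric convex body, and its boundary contains every segment $O_sI_{s,l}$.

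Near an interior point of $D$, only finitely many constraints matter. So $\partial B_*$ is covered by $\partial D$ and the countably many boundaries of the sets $\pm O_sK_{s,l}$. By Baire's theorem, $\partial B_*$ contains no two-dimensional convex set. Hence $k=1$ for the norm with dual ball $B_*$.

For this norm, the functions $h_{O_sI_{s,l}}(\cdot-O_s\tilde x_{s,l})$ are exact by Lemma A1(i). By (A9) and Lemma A2(ii), with all levels equal to zero,

$$M(c\lambda_s\sigma_s^2)\geqslant\sigma_s^{-n-1/2+o(1)}.$$

Since $\lambda_s=\sigma_s^{o(1)}$, we conclude that $d\geqslant n/2+1/4$. □
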